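# Optimal estimation of conditional quantiles from data with additional errors in the response and in the covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a conditional quantile at a point from a sample that has been altered in an arbitrary way. Hansmann and Kohler proved that plug-in estimates are consistent when the errors in the response are locally small, and that a local error $\eta$ costs at most $\sqrt\eta$. We construct estimates that are strongly pointwise consistent whenever the *global* average error tends to zero, at unknown speed and with errors in the covariate as well. They use a modulus of continuity of the conditional distribution, and we show that some prior knowledge of this kind is necessary. For smoothness $p$ in the $d$-dimensional covariate and $s$ in the response, the optimal cost of response errors is $\eta^{s/(s+1)}$ for local errors and $\eta^{1/(1+1/s+d/p)}$ for global errors. For covariate errors the optimal exponent is $\min\{p/(p+d+1),1/2\}$, so it stops improving at $p=d+1$. The rates hold at almost every point for every distribution of the covariate, and the estimates do not use the size of the errors.

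*AMS classification:* Primary 62G05; secondary 62G20, 62G35.

*Key words and phrases:* Conditional quantiles, consistency, errors in the covariate, individual lower bounds, optimal rate of convergence.

## 1. Introduction

Let $(X,Y)$ be an $\mathbb R^d\times\mathbb R$-valued random vector, let $\mu$ be the distribution of $X$, and let $F(y,x)=\mathbf P\{Y\le y\mid X=x\}$. Fix $\alpha\in(0,1)$. The conditional $\alpha$-quantiles form the interval $Q(x)=[q(x),q^+(x)]$, where
$$q(x)=\min\{y:F(y,x)\ge\alpha\},\qquad q^+(x)=\sup\{y:F(y,x)\le\alpha\}.$$
In place of an i.i.d. sample $(X_i,Y_i)$ we observe $(\bar X_{i,n},\bar Y_{i,n})$, $i=1,\dots,n$. The errors may depend on the whole sample. We measure them by
$$e_i=\min\{1,|Y_i-\bar Y_{i,n}|\},\qquad \eta_n^Y=\frac1n\sum_{i=1}^ne_i,\qquad \eta_n^X=\frac1n\sum_{i=1}^n\min\{1,\|X_i-\bar X_{i,n}\|\}.$$

Hansmann and Kohler (2016) treat the case $\bar X_{i,n}=X_i$. They invert a local average of the indicators $I_{\{\bar Y_{i,n}\le y\}}$ and obtain three results.

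1. The estimate is strongly consistent at $\mu$-almost every $x$ if the error-free local average is, and if the locally weighted absolute error $\eta_n(x)$ tends to zero almost surely.
2. For the kernel estimate, a vanishing global average error is not sufficient.
3. If $F$ is Hölder continuous in $x$ with exponent $p\le1$ and has a positive derivative in $y$ at the quantile, the kernel estimate has error $O_{\mathbf P}((\log n/n)^{p/(2p+d)}+\sqrt{\eta_n(x)})$.

Errors of this type were studied for distributions by Bott, Devroye and Kohler (2013). For unconditional quantiles, Hansmann and Kohler (2017) show that the square root is optimal without further smoothness. Hansmann et al. (2022) give conditions on the weights under which conditional distribution functions are estimated consistently, again with locally weighted errors. Pointwise rates without errors were obtained, among others, by Krzyżak and Pawlak (1987) and Chaudhuri (1991).

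The model is related to Wasserstein contamination (Zhu, Jiao and Steinhardt (2022)). The closest rate result we know is that of Chao and Dobriban (2023), see also Dobriban (2025). For a $p$-smooth density at a point and i.i.d. contamination of size $\eta$ in the first Wasserstein distance, they find the term $\eta^{p/(p+d+1)}$. The balance between smoothing bias and transport cost used below already appears there.

In this paper we strengthen all three results above. Theorem 1 contains the first one and yields strong pointwise consistency under $\eta_n^X+\eta_n^Y\to0$. Theorem 2 extends the second from the kernel estimate to all estimates that are consistent on a class of smooth distributions. For the rates let $p>0$ and $s\ge1$ be the smoothness of $F$ in $x$ and in $y$, and set
$$r_n=n^{-p/(2p+d)},\qquad \beta_Y=1+\frac1s+\frac dp,\qquad \beta_X=\max\Big\{2,\ 1+\frac{d+1}p\Big\}.$$
The errors add the following terms to $r_n$.

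| Errors | Additional term | Upper bound |
|---|---|---|
| response, local | $\eta_n(x)^{s/(s+1)}$ | Theorem 3(a), exact order |
| response, global | $(\eta_n^Y)^{1/\beta_Y}$ | Theorem 3(b), exact order |
| covariate, global | $(\eta_n^X)^{1/\beta_X}$ | Theorem 4, up to an arbitrarily small loss in the exponent |

Theorem 5 gives the corresponding lower bounds for a single distribution and almost every $x$. The change of $\beta_X$ at $p=d+1$ is caused by irregular distributions of $X$. It has no counterpart in the density problem or for response errors.

Several tools are borrowed. We adapt to the size of the errors by intersecting confidence sets from coarse to fine. This is a reversed form of the method of Lepski (1990); for contaminated data see Liu and Gao (2017) and Jain, Orlitsky and Ravindrakumar (2022). The estimate in Theorem 4 is of minimum distance type (Yatracos (1985), Donoho and Liu (1988)). Randomizing over infinitely many scales to obtain a lower bound for one distribution follows Antos, Györfi and Kohler (2000).

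We write $V_n=O_{\mathbf P}(W_n)$ if $\lim_{c\to\infty}\limsup_n\mathbf P\{V_n>cW_n\}=0$. The closed ball of radius $h$ around $x$ is $B(x,h)$. Dyadic cubes are half-open, $|D|$ is the volume of a cube $D$, and $D^*$ is the closed concentric cube with triple side length. A dyadic number is one of $1,\frac12,\frac14,\dots$. The space of polynomials on $\mathbb R^d$ of degree less than $p$ is $\Pi$, and $N=\dim\Pi$. Estimates are jointly measurable in $x$ and the data. The constants $c,C$ may change from line to line.

Section 2 states the results, Section 3 applies them to two examples, and Section 4 contains the proofs.

## 2. Main results

Given closed sets $A_0,\dots,A_J\subseteq\mathbb R$, take the last nonempty intersection $A_0\cap\dots\cap A_j$. The point *selected* from the list is the element of this intersection with least absolute value. We take the positive one in case of a tie, and $0$ if $A_0=\emptyset$. Any other measurable choice from the intersection works too, since we only use that
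$$A_0\cap\dots\cap A_j\ne\emptyset\quad\Longrightarrow\quad\text{the selected point lies in }A_j.\tag{1}$$
For a nondecreasing right-continuous function $G$ and $\tau>0$ define the closed interval
$$I(G,\tau)=\{y:\ G(y+\tau)\ge\alpha-\tau,\ \ G((y-\tau)-)\le\alpha+\tau\}.$$

### 2.1. Consistency

Let $\omega_j>0$ tend to zero. For every $j\ge0$ let $V^{(j)}_{n,i}(x)$ be nonnegative random weights whose sum over $i$ is at most one. Put
$$F_n^{(j)}(y)=\sum_iV_{n,i}^{(j)}(x)I_{\{Y_i\le y\}},\qquad\bar F_n^{(j)}(y)=\sum_iV_{n,i}^{(j)}(x)I_{\{\bar Y_{i,n}\le y\}}.$$
Let $\check q_n(x)$ be selected from the list $I(\bar F_n^{(j)},3\omega_j)$, $j=0,\dots,n$.

**Theorem 1.** *Fix $x$. Assume that for every fixed $j$ and $y$, almost surely,*
$$F(y-\omega_j,x)-\omega_j\le\liminf_nF_n^{(j)}(y)\le\limsup_nF_n^{(j)}(y)\le F(y+\omega_j,x)+\omega_j\tag{2}$$
*and*
$$\sum_iV_{n,i}^{(j)}(x)\,e_i\to0.\tag{3}$$
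*Then $\operatorname{dist}(\check q_n(x),Q(x))\to0$ almost surely.*

**Remark 1.** Take the same weights for all $j$. Under the hypotheses of Theorem 1 of Hansmann and Kohler (2016), conditions (2) and (3) hold for $\mu$-almost every $x$; use rational $y$ and monotonicity. Their plug-in estimate lies in all the intervals, so it is an admissible selection and their theorem follows. Our theorem does not require any of the local averages to be consistent. Their bandwidths can therefore stay fixed as $n$ grows.

**Corollary 1.** *Let $V_{n,i}^{(j)}(x)$ be the numbers $(1-2^j\|\bar X_{i,n}-x\|)_+$ divided by their sum, with $0/0=0$. Let $x$ be a point in the support of $\mu$ such that*
$$F(y-\omega_j,x)-\omega_j\le F(y,z)\le F(y+\omega_j,x)+\omega_j\qquad(j\ge0,\ y\in\mathbb R,\ z\in B(x,2^{-j})).$$
*If $\eta_n^X+\eta_n^Y\to0$ almost surely, then $\operatorname{dist}(\check q_n(x),Q(x))\to0$ almost surely.*

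**Proof.** The kernel is bounded and Lipschitz. Hence, for fixed $j$, replacing $\bar X_{i,n}$ by $X_i$ changes the averages that form the numerator and denominator of $F_n^{(j)}(y)$ by $O(\eta_n^X)$. By the strong law, the denominator has a positive limit, and $F_n^{(j)}(y)$ tends to an average of $F(y,z)$ over $z\in B(x,2^{-j})$. This gives (2). The sum in (3) is $O(\eta_n^Y)$. □

The estimate uses the modulus $(\omega_j)$. The next result shows that smoothness of unknown size is not enough for any estimate.

**Theorem 2.** *Consider the distributions with $X$ uniform on $[0,1]^d$ and $Y=g(X)+\xi$, where $g\in C_c^\infty(\mathbb R^d)$ and $\xi$ is standard normal and independent of $X$. Suppose that for each of them an estimate $q_n^*(x)$, applied to error-free data, converges in probability to $q(x)$ for $\mu$-almost every $x$. Then for $g=0$ there are data with $\bar X_{i,n}=X_i$ and $\frac1n\sum_i|Y_i-\bar Y_{i,n}|\to0$ almost surely, such that for $\mu$-almost every $x$ the estimate does not converge in probability to $q(x)$.*

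### 2.2. Rate of convergence for errors in the response

Here $\bar X_{i,n}=X_i$. For a constant $L\ge1$ we use two conditions at the point $x$.

**(S1)** For each $y$ with $|y-q(x)|\le1/L$ there is $P_y\in\Pi$ such that $|F(y,z)-P_y(z)|\le L\|z-x\|^p$ for $z\in B(x,1/L)$.

**(S2)** There is a polynomial $R$ of degree less than $s$ such that $|F(y,x)-R(y)|\le L|y-q(x)|^s$ for $|y-q(x)|\le1/L$.

For $p\le1$ and $s=1$, both hold with some $L=L(x)$ under the assumptions of Corollary 2 of Hansmann and Kohler (2016).

Let $V_{h,i}$ be the uniform weights on $\{i:X_i\in B(x,h)\}$, all zero if this set is empty. Consider the vectors $w$ supported on this set such that
$$\sum_iw_iP(X_i)=P(x)\quad(P\in\Pi),\qquad\sum_i|w_i|\le2N.\tag{4}$$
Let $(W_{h,i})$ minimize $\max_i|w_i|$ among them, with ties broken by least Euclidean norm. If (4) has no solution, put $W_{h,i}=V_{h,i}$. Set $U_{h,i}=\max\{V_{h,i},|W_{h,i}|\}$. For $p\le1$ the three families coincide.

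Fix a kernel $K$ that is a polynomial on $[-1,1]$ and zero elsewhere, with $\int K=1$ and $\int u^lK(u)\,du=0$ for all integers $1\le l<s$. Let $\Phi(t)=\int_{-\infty}^tK$. For a dyadic *level* $a\in[r_n,1]$ put $b=a^{1/s}$ and
$$h=h_n:=n^{-1/(2p+d)}\quad\text{(local version)},\qquad h=a^{1/p}\quad\text{(global version)}.$$
With $m=\max\{p,s\}$ and a parameter $\lambda\ge1$ define
$$\bar G_h(y)=\sum_iV_{h,i}I_{\{\bar Y_{i,n}\le y\}},\qquad\bar F_a(y)=\sum_iW_{h,i}\,\Phi\Big(\frac{y-\bar Y_{i,n}}b\Big),$$
$$A_a=I(\bar G_h,\lambda a^{1/m})\cap\{y:|\bar F_a(y)-\alpha|\le\lambda a\}.$$
The estimate $\hat q_n(x)$ is selected from $A_1,A_{1/2},A_{1/4},\dots$.

**Theorem 3.** *There is $\lambda_0=\lambda_0(d,p,s,L,K)$ such that the following holds for $\lambda\ge\lambda_0$, for every $\mu$, and for $\mu$-almost every $x$ at which (S1) and (S2) hold and $F(\cdot,x)$ has a positive derivative at $q(x)$.*

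*(a) If $\eta_n(x):=\sum_iU_{h_n,i}\,e_i\to0$ in probability, the local version satisfies*
$$|\hat q_n(x)-q(x)|=O_{\mathbf P}\big(r_n+\eta_n(x)^{s/(s+1)}\big).$$

*(b) If $\eta_n^Y\to0$ in probability, the global version satisfies*
$$|\hat q_n(x)-q(x)|=O_{\mathbf P}\big(r_n+(\eta_n^Y)^{1/\beta_Y}\big).$$

*The exceptional null set contains no point near which $X$ has a density bounded away from zero.*

For $p\le1$, $\eta_n(x)$ is the kernel-weighted error of Hansmann and Kohler, with the errors truncated at one. Part (a) removes their logarithm and improves their square root for every $s>1$. In exchange it uses a bound on $L$, which their estimate does not need.

### 2.3. Rate of convergence for errors in both variables

For $t>0$ let $\mathcal H_t(\mathbb R^l)$ be the set of functions whose partial derivatives of orders $0,\dots,\lceil t\rceil-1$ are bounded by one in absolute value, those of the highest order being Hölder continuous with exponent $t-\lceil t\rceil+1$ and constant one. Write $\mathcal H=\mathcal H_p(\mathbb R^d)$. We assume:

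**(H)** $F(y,\cdot)\in L\mathcal H$ for all $y$, and $F(\cdot,z)\in L\mathcal H_s(\mathbb R)$ for all $z$.

Let $D_0$ be the dyadic unit cube containing $x$. For dyadic $a$ and each dyadic cube $D\subseteq D_0$ of side at least $a^{1/p}$, fix a set $\mathcal G_{a,D}\subseteq\mathcal H$ that approximates every member of $\mathcal H$ within $a$, uniformly on $D^*$, and satisfies
$$\log\#\mathcal G_{a,D}\le C\big(|D|a^{-d/p}+\log(2/a)\big).\tag{5}$$
Such sets exist because the logarithm of the $\epsilon$-covering number of a $p$-Hölder ball on the unit cube, in the supremum norm, is at most $C\epsilon^{-d/p}$ (Kolmogorov and Tikhomirov (1961)). Apply this to the rescaled Taylor remainder at the centre of $D$, and discretize the $N$ Taylor coefficients.

Let $\Psi_a$ consist of the functions
$$\psi(z)=\big(1-\operatorname{dist}(z,S)/\rho\big)_+,\qquad S=\{z\in D:g(z)\ge\tau\},$$
with $\psi=0$ if $S=\emptyset$. Here $D$ is as above, $g\in\mathcal G_{a,D}$, $\tau\in a\mathbb Z\cap[0,1]$, and $\rho$ is a dyadic number between $a^{\beta_X}$ and the side of $D$. We keep $D$ and $\rho$ as part of the description of $\psi$ and set
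$$\kappa(\psi)=a|D|+a^{\beta_X}/\rho.$$

The levels are now the dyadic $a\in[\tilde r_n,1]$, where $\tilde r_n=((\log n)^2/n)^{p/(2p+d)}$ and $n\ge2$. Again $b=a^{1/s}$. Let $\tilde A_a$ be the set of all $y\in\mathcal Y_n=\{i/n:i\in\mathbb Z,\ |i|\le n^2\}$ for which some $g\in\lambda\mathcal H$ satisfies $|g(x)-\alpha|\le\lambda a$ and, for all $\psi\in\Psi_a$,
$$\Big|\frac1n\sum_i\psi(\bar X_{i,n})\Big[\Phi\Big(\frac{y-\bar Y_{i,n}}b\Big)-g(\bar X_{i,n})\Big]\Big|\le\lambda\Big(\frac an\sum_i\psi(\bar X_{i,n})+\kappa(\psi)\Big).\tag{6}$$
The estimate $\tilde q_n(x)$ is selected from $\tilde A_1,\tilde A_{1/2},\dots$. It is measurable because $\mathcal H$ is compact under locally uniform convergence.

**Theorem 4.** *There is $\lambda_0=\lambda_0(d,p,s,L,K)$ such that the following holds for $\lambda\ge\lambda_0$ and every $\mu$. Assume (H) and $\eta_n^X+\eta_n^Y\to0$ almost surely. Then for $\mu$-almost every $x$ at which $F(\cdot,x)$ has a positive derivative at $q(x)$, and for every $\epsilon\in(0,1)$,*
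$$|\tilde q_n(x)-q(x)|\le\Big(r_n+(\eta_n^Y)^{1/\beta_Y}+(\eta_n^X)^{1/\beta_X}\Big)^{1-\epsilon}$$
*for all large $n$, almost surely.*

The estimate does not depend on $\epsilon$. We do not know whether the bound holds with $\epsilon=0$ in the $O_{\mathbf P}$ sense, and we make no claim about efficient computation.

### 2.4. Lower bounds

**Theorem 5.** *There is $L=L(d,p,s)$ with the following property. Let $\delta_n,\delta_n'\ge0$ be nonincreasing null sequences, let $\gamma_n>0$ tend to zero, and let $q_n^*$ be any estimate. Consider either of the following settings.*

*(a) $\bar X_{i,n}=X_i$, $\ \mathbf E(|Y_i-\bar Y_{i,n}|\mid X_1,\dots,X_n)\le\delta_n$ for all $i$, and $u_n=\max\{r_n,\delta_n^{s/(s+1)}\}$.*

*(b) $\eta_n^Y\le\delta_n$, $\ \eta_n^X\le\delta_n'$, and $u_n=\max\{r_n,\delta_n^{1/\beta_Y},(\delta_n')^{1/\beta_X}\}$.*

*Then there are a distribution satisfying (H), (S1), (S2) and the derivative condition at every $x$, and data obeying the stated error bounds, such that*
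$$|q_n^*(x)-q(x)|=O_{\mathbf P}(\gamma_nu_n)$$
*fails for $\mu$-almost every $x$.*

In setting (a) we have $\eta_n(x)=O_{\mathbf P}(\delta_n)$, because $\sum_iU_{h,i}\le2N+1$. Hence (a), and (b) with $\delta_n'=0$, show that both rates in Theorem 3 are optimal. Setting (b) also shows that all three exponents in Theorem 4 are optimal.

**Remark 2.** If $X$ is uniform on a cube, covariate errors change a Lipschitz kernel average of bandwidth $h$ by $O(\eta_n^Xh^{-d-1})$. Balancing this against $h^p$ gives the exponent $p/(p+d+1)$ for every $p$. For $p>d+1$ no estimate attains this exponent for all distributions of $X$. Our counterexample is a measure of Cantor type.

## 3. Application to two examples

In the counterexample behind Theorem 2 of Hansmann and Kohler (2016), $X$ and $Y$ are independent and uniform, and $\eta_n^Y\to0$ almost surely. The kernel estimate fails to be strongly consistent at almost every point. Since $F(y,z)$ does not depend on $z$, Corollary 1 applies with any $(\omega_j)$. On the same data $\check q_n(x)$ is strongly consistent at every $x\in[0,1]$.

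In their fourth simulated example, $X$ is uniform on $(0,1)$, $Y$ is uniform on $(0,X)$, and $\alpha=x=1/2$. Among the points within distance $\frac15(\log n/n)^{1/3}$ of $x$, a fraction of at most $n^{-1/10}$ is shifted by $10n^{-1/10}$. The error they observe for the plug-in estimate behaves like $n^{-1/10}$. Here $\eta_n^Y=O_{\mathbf P}(n^{-8/15}(\log n)^{1/3})$, and $F(y,z)=y/z$ near $(1/4,1/2)$. Theorem 3(b) with $p=s=4$ gives
$$|\hat q_n(1/2)-q(1/2)|=O_{\mathbf P}\big(n^{-16/45}(\log n)^{2/9}\big).$$

## 4. Proofs

The proofs of Theorems 3 and 4 share a counting argument.

**Lemma 1.** *Let $E$ be a Borel set. Assign to each $x\in E$ a Borel set $T_x$ with $\mu(T_x)\le M$, measurably and with countably many values. Suppose that for any $x_0,\dots,x_N\in E$ there are $i\ne j$ with $x_j\in T_{x_i}$. Then $\mu(E)\le N(N+1)M$.*

**Proof.** Integrate $1\le\sum_{i\ne j}I_{\{x_j\in T_{x_i}\}}$ over $E^{N+1}$. This gives $\mu(E)^{N+1}\le N(N+1)M\mu(E)^N$. □

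In both applications $E$ is contained in a union of relatively open sets, each belonging to one function, and $T_x$ is determined by such a function. Countably many of these sets cover $E$, and assigning to $x$ the first one that contains it gives the required measurability.

### 4.1. Proof of Theorem 1

Write $q=q(x)$, $q^+=q^+(x)$ and $\omega=\omega_j$. The total weight of the indices with $|Y_i-\bar Y_{i,n}|>\omega$ tends to zero by (3). Together with (2) this gives, almost surely,
$$F(y-2\omega,x)-\omega\le\liminf_n\bar F_n^{(j)}(y)\le\limsup_n\bar F_n^{(j)}(y)\le F(y+2\omega,x)+\omega.\tag{7}$$
Taking $y=q\pm3\omega$ shows that, for each fixed $j$, we have $q\in I(\bar F_n^{(j)},3\omega_j)$ for all large $n$. By (1), $\check q_n(x)$ also lies in this interval for all large $n$.

Given $\epsilon>0$, choose $j$ so large that
$$F(q-\epsilon+5\omega,x)<\alpha-4\omega,\qquad F(q^++\epsilon-6\omega,x)>\alpha+4\omega.$$
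By (7), eventually $\bar F_n^{(j)}(q-\epsilon+3\omega)<\alpha-3\omega$ and $\bar F_n^{(j)}(q^++\epsilon-4\omega)>\alpha+3\omega$. Then $I(\bar F_n^{(j)},3\omega)\subseteq(q-\epsilon,q^++\epsilon)$. Let $\epsilon$ run through a null sequence. □

### 4.2. Proof of Theorem 2

Enumerate the dyadic subcubes $D_1,D_2,\dots$ of $[0,1)^d$, and choose smooth $g_l$ with $I_{D_l}\le g_l\le I_{D_l^*}$. Let $z_\alpha$ be the $\alpha$-quantile of $\xi$. Let $q^*_{n,l}$ be the estimate computed from $(X_i,\xi_i+g_l(X_i))$, $i\le n$. By the hypothesis and dominated convergence there are $n_1<n_2<\dots$ with
$$(\mathbf P\otimes\mu)\big\{|q^*_{n_l,l}(x)-z_\alpha-g_l(x)|>1/2\big\}\le2^{-l}.$$
Let $Y_i=\xi_i$. Put $\bar Y_{i,n}=Y_i+g_l(X_i)$ if $n=n_l$, and $\bar Y_{i,n}=Y_i$ otherwise. Since $|D_l^*|\to0$, the Glivenko–Cantelli theorem for cubes shows that the average error tends to zero almost surely.

By the Borel–Cantelli lemma and Fubini's theorem, for $\mu$-almost every $x$ we have almost surely $q_{n_l}^*(x)\ge z_\alpha+g_l(x)-1/2$ for all large $l$. Each $x\in[0,1)^d$ lies in infinitely many $D_l$. Along this deterministic subsequence the estimate is eventually at least $q(x)+1/2$. □

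### 4.3. Proof of Theorem 3

Two auxiliary lemmas control the weights. For $N=1$ the first is a lemma of Devroye (1981). Remez inequalities on Ahlfors regular sets are due to Brudnyi and Brudnyi (2006). The duality in the second lemma is the norming set argument of Jetter, Stöckler and Ward (1999).

**Lemma 2.** *For $\mu$-almost every $x$, and for every $x$ near which $\mu$ has a density bounded away from zero, there is $c(x)>0$ such that for all $h\in(0,1]$ and $P\in\Pi$,*
$$\mu\{z\in B(x,h):|P(z)|\ge1\}<c(x)h^d\quad\Longrightarrow\quad|P(x)|\le2N.\tag{8}$$

**Proof.** Fix a dyadic unit cube $D_0$ and $\epsilon>0$. For dyadic $D\subseteq D_0$ let $E_D$ be the set of $x\in D$ for which some $P_x\in\Pi$ satisfies
$$|P_x(x)|>2N,\qquad\mu(T_x)<\epsilon|D|,\qquad\text{where }T_x=\{z\in D:|P_x(z)|\ge1\}.$$
The evaluation functionals at any $x_0,\dots,x_N\in E_D$ are linearly dependent on $\Pi$. If $i$ is the index of a coefficient of largest modulus, then $|P(x_i)|\le\sum_{j\ne i}|P(x_j)|$ for all $P\in\Pi$. Taking $P=P_{x_i}$ shows that $x_j\in T_{x_i}$ for some $j\ne i$. By Lemma 1,
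$$\mu(E_D)\le N(N+1)\epsilon|D|.\tag{9}$$

By equivalence of norms on $\Pi$ and scaling, there is $\ell=\ell(d,p)\ge1$ with the following property. For all $D$ and $P$, some dyadic subcube $D'$, lying $\ell$ generations below $D$, satisfies
$$\inf_{D'}|P|\ge\tfrac12\sup_D|P|.\tag{10}$$
Call a dyadic cube $D'\subseteq D_0$ *light* if $\mu(D')<2^{\ell d}\epsilon|D'|$. If $E_D\ne\emptyset$, then (10) applied to $P_x$ gives a light cube $\ell$ generations below $D$.

The maximal light cubes are disjoint, so their union has $\mu$-measure at most $2^{\ell d}\epsilon$. A cube $D$ with $E_D\ne\emptyset$ either lies in a maximal light cube or is one of the first $\ell$ ancestors of such a cube. The volumes of these ancestors sum to at most $\ell2^{\ell d}$. With (9) we obtain
$$\mu\Big(\bigcup_DE_D\Big)\le2^{\ell d}\big(1+\ell N(N+1)\big)\epsilon.$$
Thus almost every $x\in D_0$ lies outside all $E_D$ for some $\epsilon>0$. The ball $B(x,h)$ contains the dyadic cube through $x$ with side in $(h/(2\sqrt d),h/\sqrt d\,]$. This proves (8) with $c(x)=\epsilon(2\sqrt d)^{-d}$.

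If the density is bounded below near $x$, then (10) gives (8) directly for small $h$. Decreasing $c(x)$ extends it to all $h\le1$. □

Let $Z_n(h)$ be the sum, over $w=(V_{h,i})$ and $w=(W_{h,i})$, of
$$\sup_y\Big|\sum_iw_i\big(I_{\{Y_i\le y\}}-F(y,X_i)\big)\Big|.$$

**Lemma 3.** *Let $x$ satisfy (8) and let $h\in(0,1]$. There is an event $\Omega_n(h)$, determined by $X_1,\dots,X_n$, with*
$$\mathbf P(\Omega_n(h)^c)\le4(2n+1)^{2N}e^{-c(x)nh^d/16},$$
*on which (4) is solvable and $\max_iU_{h,i}\le4N/(c(x)nh^d)$. Moreover $\mathbf E\{Z_n(h)I_{\Omega_n(h)}\}\le C(x)(nh^d)^{-1/2}$.*

**Proof.** Let $\mu_n$ be the empirical measure of the $X_i$. For a class of sets $S$ with shatter coefficients $\mathfrak s(n)$, the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor (1993)) states that
$$\mathbf P\Big\{\sup_S\frac{\mu(S)-\mu_n(S)}{\sqrt{\mu(S)}}>t\Big\}\le4\,\mathfrak s(2n)e^{-nt^2/4}.$$
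For the sets $S_P=\{z\in B(x,h):|P(z)|\ge1\}$ we have $\mathfrak s(2n)\le(2n+1)^{2N}$, by Theorems 9.3 and 9.5 in Györfi et al. (2002). Put $M=c(x)nh^d/2$. Let $\Omega_n(h)$ be the event that every $S_P$ with $\mu(S_P)\ge c(x)h^d$ contains at least $M$ sample points. The choice $t=\frac12\sqrt{c(x)h^d}$ gives the probability bound.

On this event, (8) shows that $|P(x)|\le2N$ whenever $S_P$ contains fewer than $M$ sample points. Taking $P\equiv3N$, we see that the ball contains at least $\lceil M\rceil$ points. By scaling, $|P(x)|$ is at most $2N$ times the $\lceil M\rceil$-th largest of the values $|P(X_i)|$ in the ball. Hence
$$|P(x)|\le\max_w\sum_iw_iP(X_i)\qquad(P\in\Pi),$$
where $w$ ranges over the vectors supported on the indices in the ball with $\|w\|_1\le2N$ and $\|w\|_\infty\le2N/M$. These vectors define a compact convex set of functionals on $\Pi$. By the separation theorem, this set contains evaluation at $x$. So (4) has a solution with $\|w\|_\infty\le2N/M$. Also $V_{h,i}\le1/M$.

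Finally, condition on the $X_i$ and symmetrize. After ordering the $Y_i$, each supremum in $Z_n(h)$ is bounded by a maximum of partial sums with random signs. By Doob's inequality its conditional expectation is at most $4\|w\|_2\le4(\|w\|_1\|w\|_\infty)^{1/2}$. □

**Proof of Theorem 3.** Fix $x$ satisfying (8) and the hypotheses. Write $q=q(x)$, and let $f>0$ be the derivative of $F(\cdot,x)$ at $q$. Note that $F(q,x)=\alpha$ and that $h\le a^{1/p}$ in both versions. Call the level $a$ *good* if
$$\Omega_n(h)\text{ occurs},\qquad Z_n(h)\le a,\qquad\sum_iU_{h,i}e_i\le ab.$$
Let $G_h(y)=\sum_iV_{h,i}I_{\{Y_i\le y\}}$ and $F_h(y)=\sum_iW_{h,i}I_{\{Y_i\le y\}}$. Below, $C$ depends only on $d,p,s,L,K$.

*First step: bounds at a good level with $h,b\le1/L$.* Condition (S1) gives $P_y(x)=F(y,x)$ and $|P_y|\le1+L$ on $B(x,1/L)$. Hence the gradient of $P_y$ is bounded by $C$ on this ball. Using (4), we get for $|y-q|\le1/L$
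$$|F_h(y)-F(y,x)|\le Ca,\qquad|G_h(y)-F(y,x)|\le Ch^{\min\{p,1\}}+a\le Ca^{1/m}.\tag{11}$$
We have $I_{\{|Y_i-\bar Y_{i,n}|>b\}}\le e_i/b$ and $\Phi((y-Y_i)/b)=\int K(u)I_{\{Y_i\le y-bu\}}du$. Since $\Phi$ is bounded and Lipschitz, it follows that for all $y$
$$G_h(y-b)-a\le\bar G_h(y)\le G_h(y+b)+a,\qquad\Big|\bar F_a(y)-\int K(u)F_h(y-bu)\,du\Big|\le Ca.\tag{12}$$

*Second step: $q\in A_a$ at every good level.* Put $\tau=\lambda a^{1/m}\ge b$. Suppose $h,b\le1/L$. Then (11) and (12) give
$$\bar G_h(q+\tau)\ge\alpha-Ca^{1/m},\qquad\bar G_h(q-\tau)\le\alpha+Ca^{1/m}.$$
The kernel reproduces $R$, and $R(q)=\alpha$. Thus (S2), (11) and (12) give $|\bar F_a(q)-\alpha|\le Ca$. So $q\in A_a$ if $\lambda\ge C$.

If $h>1/L$ or $b>1/L$, then $a\ge L^{-m}$. In this case $A_a=\mathbb R$ as soon as $\lambda\ge(1+2N\|K\|_1)L^m$.

*Third step: there are $a_0,C'>0$, depending on $F$, $x$ and $\lambda$, such that $A_a\subseteq[q-C'a,q+C'a]$ at every good level $a\le a_0$.* There is $\zeta\in(0,1/(2L)]$ such that
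$$\Big|\int K(u)F(y-bu,x)\,du-\alpha\Big|\ge\frac f2|y-q|-C'a\qquad(|y-q|\le\zeta,\ b\le\zeta).\tag{13}$$
For $s=1$ this follows from $b=a$ and $F(q+t,x)=\alpha+ft+o(t)$. For $s>1$ the integral equals $R(y)+O(|y-q|^s+a)$, and $R(y)=\alpha+f(y-q)+O(|y-q|^2)$.

Suppose that $y\ge q+\zeta$ lies in $I(\bar G_h,\tau)$. For small $a$, (11) and (12) yield
$$\alpha+\tau\ge\bar G_h(q+\zeta-2\tau)\ge F(q+\zeta/2,x)-Ca^{1/m}.$$
This is impossible for small $a$, because $F(q+\zeta/2,x)>\alpha$. The case $y\le q-\zeta$ is excluded in the same way. Thus every $y\in A_a$ satisfies $|y-q|<\zeta$. Now (11), (12), (13) and $|\bar F_a(y)-\alpha|\le\lambda a$ prove the claim, after enlarging $C'$.

*Fourth step: conclusion.* There are $O(\log n)$ bandwidths, all at least $h_n$. By Lemma 3, all the events $\Omega_n(h)$ occur simultaneously with probability tending to one. The sum of $(nh^d)^{-1/2}$ over the distinct bandwidths is $O(r_n)$, so $Z^*:=\max_hZ_n(h)=O_{\mathbf P}(r_n)$.

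In the local version, the last condition for a good level reads $a\ge\theta_n:=\eta_n(x)^{s/(s+1)}$. In the global version, Lemma 3 gives $\sum_iU_{h,i}e_i\le(4N/c(x))\,\eta_n^Ya^{-d/p}$. There the condition holds for $a\ge\theta_n:=(4N\eta_n^Y/c(x))^{1/\beta_Y}$.

Put $T_n=\max\{r_n,Z^*,\theta_n\}$. With probability tending to one, $2T_n\le a_0$ and all levels $a\ge T_n$ are good. The second step, (1) and the third step then give $|\hat q_n(x)-q|\le2C'T_n$. □

### 4.4. Proof of Theorem 4

Fix a dyadic unit cube $D_0$. For $\psi\in\Psi_a$ put $\Lambda(\psi)=a\int\psi\,d\mu+\kappa(\psi)$. Define the convex symmetric set
$$\mathcal K_a=\Big\{\Delta\in\mathcal H:\ \Big|\int\psi\Delta\,d\mu\Big|\le\Lambda(\psi)\text{ for all }\psi\in\Psi_a\Big\}.$$

The next lemma is the main step. Covariate errors hide a function most easily where it is steep, and we remove the steepness by combining functions attached to nearby points. Cancelling Taylor polynomials from scale to scale is in the spirit of Fefferman (2005).

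**Lemma 4.** *Let $\epsilon\in(0,1)$. For $\mu$-almost every $x\in D_0$ we have $\sup_{\Delta\in\mathcal K_a}|\Delta(x)|\le a^{1-\epsilon}$ for all sufficiently small dyadic $a$.*

**Proof.** Fix an integer $J\ge2d/(\epsilon p)$. The constants may depend on $J$, and $a$ is assumed small. For $j=0,\dots,J$ let $H_j$ be the dyadic number in $[a^{j/(Jp)},2a^{j/(Jp)})$, and put
$$t_j=a^{1-\epsilon}(2N+2)^{-j}.$$
Let $D_j(x)$ be the dyadic cube of side $H_j$ containing $x$. Let $B_j$ be the set of $x\in D_0$ for which there is $\Delta_x\in\mathcal K_a$ such that

- $|\Delta_x(x)|>t_j$, and
- if $j\ge1$, the Taylor polynomial in $\Pi$ of $\Delta_x$ at the centre of $D_j(x)$ is zero.

We have to bound $\mu(B_0)$. For $x\in B_J$, Taylor's theorem would give $t_J<CH_J^p\le Ca$. Hence $B_J=\emptyset$.

*First step.* Let $j<J$, let $D\subseteq D_0$ be a dyadic cube of side $H_{j+1}$, and let $x\in B_j\cap D$. With $\tau_0=t_j/(2N)$ and $T_x=\{z\in D:|\Delta_x(z)|\ge\tau_0\}$ we show
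$$\mu(T_x)\le Ca^\epsilon H_j^d.\tag{14}$$

Let $\rho$ be the largest dyadic number not exceeding $aH_j^{1-p}$ if $p>1$, and not exceeding $a^{1/p}$ if $p\le1$. Then $a^{\beta_X}\le\rho\le H_{j+1}$. For $p>1$, the gradient of $\Delta_x$ on $D^*\subseteq D_j(x)^*$ is at most $CH_j^{p-1}$. So in both cases $\Delta_x$ varies by at most $Ca$ over distances up to $\rho$ in $D^*$.

Next we check that
$$a^{\beta_X}/\rho\le2aH_j^d.\tag{15}$$
For $p\le1$ this follows from $a^{\beta_X-1/p}=a^{1+d/p}$. For $p>1$ it follows from $a^{\beta_X-2}\le H_j^{d+1-p}$. The latter inequality is clear for $p\ge d+1$, because $H_j\le1$. For $p<d+1$ it holds because $a^{\beta_X-2}=(a^{1/p})^{d+1-p}$ and $H_j\ge a^{1/p}$.

Choose $g\in\mathcal G_{a,D}$ within $a$ of $\Delta_x$, and choose $\tau\in a\mathbb Z$ with $\tau_0-2a<\tau\le\tau_0-a$. Let $\psi\in\Psi_a$ belong to $D,g,\tau,\rho$. Then $\psi=1$ on $\{z\in D:\Delta_x(z)\ge\tau_0\}$. Wherever $\psi>0$ we have $\Delta_x\ge\tau_0-Ca\ge\tau_0/2+a$. Since $\Delta_x\in\mathcal K_a$, (15) gives
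$$\frac{\tau_0}2\int\psi\,d\mu\le\kappa(\psi)\le3aH_j^d.$$
The same argument applies to $-\Delta_x$, and (14) follows.

*Second step.* Let $E=(D\cap B_j)\setminus B_{j+1}$ and $x_0,\dots,x_N\in E$. The Taylor polynomials of the $\Delta_{x_i}$ at the centre of $D$ are linearly dependent. Hence there are coefficients with $\max_i|c_i|=|c_l|=1$ such that
$$\Delta=\frac1{N+1}\sum_{i=0}^Nc_i\Delta_{x_i}\in\mathcal K_a$$
has Taylor polynomial zero there. If $x_l\notin T_{x_i}$ for all $i\ne l$, then
$$|\Delta(x_l)|>\frac{t_j-N\tau_0}{N+1}=t_{j+1},$$
which contradicts $x_l\notin B_{j+1}$. So Lemma 1 applies, and (14) gives $\mu(E)\le Ca^\epsilon H_j^d$.

Summing over the $H_{j+1}^{-d}$ cubes $D$ and over $j$, we obtain
$$\mu(B_0)\le\sum_{j<J}\mu(B_j\setminus B_{j+1})\le Ca^{\epsilon-d/(Jp)}\le Ca^{\epsilon/2}.$$
This is summable over dyadic $a$, so the Borel–Cantelli lemma completes the proof. □

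**Proof of Theorem 4.** Let $\nu$ be the law of $(X,Y)$. Let $\nu_n$ and $\bar\nu_n$ be the empirical measures of the true and of the observed sample, and write $\nu f$ for the integral of $f$. At level $a$ put
$$\Phi_y=\Phi\Big(\frac{y-Y}b\Big),\qquad\Gamma_y(z)=\mathbf E\{\Phi_y\mid X=z\}=\int K(u)F(y-bu,z)\,du.$$
By (H) and Taylor's theorem,
$$\Gamma_y\in\|K\|_1L\mathcal H,\qquad|\Gamma_y(x)-F(y,x)|\le Ca.\tag{16}$$
In the first three steps $C$ depends only on $d,p,s,L,K$.

*First step: sampling error.* Let $\psi\in\Psi_a$ have cube $D$. Let $f$ be one of the functions $\psi$, $\psi\Phi_y$ with $y\in\mathcal Y_n$, or $\psi g$ with $g\in\mathcal G_{a,D}$. Since $|f|\le C\psi$, its variance is at most $C\nu\psi$. By Bernstein's inequality,
$$|\nu_nf-\nu f|\le\frac a2\nu\psi+a|D|\tag{17}$$
fails with probability at most $2\exp(-cna^2|D|)$.

We have $na^2|D|\ge|D|a^{-d/p}(\log n)^2$ and $|D|a^{-d/p}\ge1$. By (5), the number of functions for given $(a,D)$ is at most $\exp(C(|D|a^{-d/p}+\log n))$. There are polynomially many pairs $(a,D)$. So the total failure probability is summable in $n$. Almost surely, for all large $n$, (17) holds for all these functions at all levels, and we assume this from now on.

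In particular, $\nu\psi\le2\nu_n\psi+2a|D|$ and $\nu_n\psi\le2\nu\psi+a|D|$. Approximating from $\mathcal G_{a,D}$ on $D^*$, which contains the support of $\psi$, gives $|\nu_n(\psi g)-\nu(\psi g)|\le C\Lambda(\psi)$ for every $g\in\mathcal H$.

*Second step: additional errors.* Call a level *good* if $\eta_n^X\le a^{\beta_X}$ and $\eta_n^Y\le a^{\beta_Y}$. With $t=\min\{1,\|z-z'\|\}$ we have, for $g\in\mathcal H$,
$$|\psi(z)-\psi(z')|\le t/\rho,\qquad|g(z)-g(z')|\le C(a+a^{-1/p}t).$$
For $p<1$, the second inequality follows by separating the cases $\|z-z'\|\le a^{1/p}$ and $\|z-z'\|>a^{1/p}$. Replacing $Y_i$ by $\bar Y_{i,n}$ changes $\Phi_y$ by at most $Ce_i/b$. At a good level,
$$\eta_n^X/\rho\le a^{\beta_X}/\rho,\qquad\max\{\eta_n^Y/b,\ a^{-1/p}\eta_n^X\}\le a^{1+d/p}\le a|D|.$$
Combining these bounds with the first step yields, for all $y\in\mathcal Y_n$, $g\in\mathcal H$ and $\psi\in\Psi_a$,
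$$|\bar\nu_n(\psi\Phi_y)-\nu(\psi\Gamma_y)|+|\bar\nu_n(\psi g)-\nu(\psi g)|\le C\Lambda(\psi).\tag{18}$$
Since $|\bar\nu_n\psi-\nu_n\psi|\le\kappa(\psi)$, we also have
$$C^{-1}\Lambda(\psi)\le a\bar\nu_n\psi+\kappa(\psi)\le C\Lambda(\psi).\tag{19}$$

*Third step: one point passes all good levels.* Let $y_0\in\mathcal Y_n$ be nearest to $q(x)$. For large $n$ we have $|y_0-q(x)|\le1/n\le a$. As $F(\cdot,x)$ is Lipschitz, (16) gives $|\Gamma_{y_0}(x)-\alpha|\le Ca$. By (16), (18) and (19), the function $g=\Gamma_{y_0}$ lies in $\lambda\mathcal H$ and satisfies (6) if $\lambda$ is large enough. So $y_0\in\tilde A_a$ at every good level.

*Fourth step: conclusion.* Let $x$ satisfy Lemma 4 for all rational $\epsilon$, and let $F(\cdot,x)$ have a positive derivative at $q(x)$. Let $a$ be good, and let $y\in\tilde A_a$ with associated function $g$. By (6), (16), (18) and (19), there is a constant $C_\lambda$ with $(\Gamma_y-g)/C_\lambda\in\mathcal K_a$. For small $a$, Lemma 4 and (16) therefore give
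$$|F(y,x)-\alpha|\le C_\lambda a^{1-\epsilon}+(C+\lambda)a.$$
Monotonicity of $F(\cdot,x)$ and the positive derivative imply $|y-q(x)|\le C'a^{1-\epsilon}$.

All levels above $T_n=\max\{\tilde r_n,(\eta_n^Y)^{1/\beta_Y},(\eta_n^X)^{1/\beta_X}\}$ are good, and $T_n\to0$ almost surely. By the third step and (1), eventually $|\tilde q_n(x)-q(x)|\le C'(2T_n)^{1-\epsilon}$. Since $\epsilon$ can be taken arbitrarily small, the constant and the logarithm in $\tilde r_n$ can be absorbed into the exponent. □

### 4.5. Proof of Theorem 5

Here the constants $c,C$ depend only on $d,p,s,\alpha$ and on the fixed bump functions.

*First step: choice of scales.* The sequence $u_n$ is nonincreasing, tends to zero, and is at least $n^{-1/2}$. Hence $u_n\le2u_{2n}$ for infinitely many $n$. For infinitely many of these, the same term attains the maximum that defines $u_{2n}$. This gives four cases:

1. the term $r_{2n}$;
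2. the term with $\delta_{2n}$;
3. the term with $\delta'_{2n}$, and $p\le d+1$;
4. the term with $\delta'_{2n}$, and $p>d+1$.

Put $a_0=1$. Among these $n$ choose $n_1<n_2<\dots$, with $n_1$ large, such that $a_l=u_{2n_l}$ satisfies
$$n_{l+1}>2n_l,\qquad a_l\le a_{l-1}/20,\qquad\sup_{n\ge n_l}\gamma_n\le4^{-l}a_{l-1}^p.$$
Let $t_l=c_02^{-l}a_{l-1}^pa_l$, where $c_0>0$ is small. Then
$$\gamma_nu_n\le(2/c_0)2^{-l}t_l\qquad(n_l<n\le2n_l).\tag{20}$$
Put $h_l=a_l^{1/p}$. Put $b_l=a_l^{1/s}$ in case 2 and $b_l=1$ otherwise.

*Second step: the distributions.* Let $\varphi\in C^\infty(\mathbb R)$ take values in $[0,1]$, equal one on $[-1,1]$, and vanish outside $[-2,2]$.

In cases 1–3, let $X$ be uniform on $[0,1]^d$. Fix a smooth $g$ supported in $[-3,3]^d$, with $g=1$ on $[0,1]^d$ and $\int g=0$. At stage $l$ use the functions $g_{l,v}(z)=g(z/h_l-v)$, for all $v\in\mathbb Z^d$ with $h_l(v+[-3,3]^d)\subseteq[0,1]^d$.

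In case 4, let $X=(\sum_{i\ge1}\zeta_ia_i,0,\dots,0)$ with independent symmetric signs $\zeta_i$. The possible values $\omega$ of $\sum_{i<l}\zeta_ia_i$ are at least $a_{l-1}$ apart. At stage $l$ use the single function
$$g_{l,0}(z)=\sum_\omega\frac{z_1-\omega}{a_l}\,\varphi\Big(\frac{8(z_1-\omega)}{a_{l-1}}\Big),$$
whose summands have disjoint supports. On the support of $\mu$ we have $\frac12\le|g_{l,0}|\le2$. Given $\zeta_1,\dots,\zeta_{l-1}$, the variable $g_{l,0}(X)$ has mean zero. The derivatives of $g_{l,0}$ of order $i$ are at most $Ca_{l-1}^{1-i}/a_l$.

Let $F_0$ be the normal distribution function with variance one and $\alpha$-quantile zero. Let $\iota=(v,j)$, where $j\in\mathbb Z$ and $|jb_l|\le2$. For coefficients $\sigma_{l,\iota}\in\{-1,0,1\}$ define
$$F_\sigma(y,z)=F_0(y)+\sum_lt_l\sum_{\iota=(v,j)}\sigma_{l,\iota}\,\varphi(y/b_l-j)\,g_{l,v}(z).$$
The supports within one stage have bounded overlap. Since $h_l^p=a_l\le b_l^s$, stage $l$ has $p$-Hölder norm in $z$ and $s$-Hölder norm in $y$ at most $Cc_02^{-l}$. In case 4 this follows from the derivative bound above.

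The perturbation vanishes for $|y|\ge4$. So for small $c_0$, each $F_\sigma(\cdot,z)$ is a distribution function with a positive continuous density that is at most one, and at least $c$ on $[-8,8]$. Its quantile $q_\sigma(z)$ lies in $[-1,1]$. Condition (H) holds with a constant depending only on $d,p,s$, and Taylor's theorem then gives (S1) and (S2).

Since $a_l\ge r_{2n_l}$, stage $l$ has at most $Ca_l^{-1-d/p}\le n_l$ indices $\iota$. Assign to them distinct sample sizes $n(l,\iota)\in(n_l,2n_l]$.

*Third step: the errors.* Let $\sigma$ have entries $\pm1$. We construct data such that, at sample size $n=n(l,\iota)$, reversing $\sigma_{l,\iota}$ changes the law of the data by at most $1/2$ in total variation. At unassigned sample sizes there are no errors. Let $\sigma'$ be $\sigma$ with the entry $\sigma_{l,\iota}$ replaced by zero.

In case 1 we use no errors. The Kullback–Leibler divergence between the two laws is at most
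$$Cnt_l^2h_l^d\le Cc_0^2\cdot2n_la_l^{2+d/p}=Cc_0^2,$$
and Pinsker's inequality applies.

In case 2, define $Y_i'$ by $F_{\sigma'}(Y_i',X_i)=F_\sigma(Y_i,X_i)$. The pairs $(X_i,Y_i')$ form a sample from $F_{\sigma'}$. We have $|Y_i-Y_i'|\le Ct_l$, and $Y_i'=Y_i$ unless $(Y_i,X_i)$ lies in the support of the removed bump. Hence
$$\mathbf E(|Y_i-Y_i'|\mid X_i)\le Ct_lb_l\,I_{\{g_{l,v}(X_i)\ne0\}}.$$
In setting (a) this is at most $Cc_0a_l^{1+1/s}\le\delta_n$. We take $\bar Y_{i,n}=Y_i'$, and the two laws coincide. In setting (b) we get $\mathbf E|Y_i-Y_i'|\le Ct_lb_lh_l^d\le Cc_0a_l^{\beta_Y}\le\delta_n/4$.

In cases 3 and 4, the joint densities under $\sigma$ and $\sigma'$, with respect to $\mu(dz)\,dy$, differ by $\pm t_l\varphi'(y-j)g_{l,v}(z)$. In case 3 call $h_l(v+[-3,3]^d)$ a *block*. In case 4 a block is a set of support points with common $\zeta_1,\dots,\zeta_{l-1}$. The function $g_{l,v}$ vanishes $\mu$-almost everywhere outside the blocks and has $\mu$-integral zero on each block.

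For each $y$ we can therefore move the excess of one density onto its deficit within each block. Doing this independently for each $i$ gives a sample $(X_i',Y_i)$ from $F_{\sigma'}$ with
$$\mathbf E\|X_i-X_i'\|\le\begin{cases}Ct_lh_l^{d+1}&\text{in case 3},\\ Ct_la_l&\text{in case 4}.\end{cases}$$
Both bounds are at most $Cc_0a_l^{\beta_X}\le\delta_n'/4$.

In cases 2–4 of setting (b), report the primed sample if it respects the error bound, and the true sample otherwise. By Markov's inequality, the law of the data is within $1/4$ of that of a sample from $F_{\sigma'}$. This holds for both values of $\sigma_{l,\iota}$, which proves the claim.

*Fourth step: conclusion.* Let the $\sigma_{l,\iota}$ be independent symmetric signs. Fix $x\in(0,1)^d$ in cases 1–3, and fix $x$ in the support of $\mu$ in case 4. For all large $l$ there is $v$ with $|g_{l,v}(x)|\ge1/2$.

Let $q_{<l}$ be the quantile at $x$ when all stages from $l$ on are omitted. Then
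$$|q_\sigma(x)-q_{<l}|\le C\sum_{i\ge l}t_i\le b_l/2.$$
Let $j$ be an integer nearest to $q_{<l}/b_l$. The index $\iota=(v,j)$ depends only on the signs before stage $l$. Moreover $\varphi(q_\sigma(x)/b_l-j)=1$, whatever the remaining signs are. Reversing $\sigma_{l,\iota}$ thus changes the distribution function at $q_\sigma(x)$ by at least $t_l$. As the densities are at most one, it moves the quantile by at least $t_l$.

By the third step, for at least one of the two values of $\sigma_{l,\iota}$ the sequence $\sigma$ belongs to
$$E_l(x)=\Big\{\sigma:\ \max_{n_l<n\le2n_l}\mathbf P_\sigma\big\{|q_n^*(x)-q_\sigma(x)|\ge t_l/2\big\}\ge\tfrac14\Big\}.$$
Hence $E_l(x)$ has conditional probability at least $1/2$ given the earlier stages. By Fatou's lemma, $\limsup_lE_l(x)$ has conditional probability at least $1/2$ given any finite number of stages. By Lévy's zero–one law it has probability one.

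Fubini's theorem now gives one $\sigma$ that, for $\mu$-almost every $x$, lies in infinitely many $E_l(x)$. By (20), the error at such $x$ is not $O_{\mathbf P}(\gamma_nu_n)$. □
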